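# Recovering Fast Modes from Slow Data: A Sharp Identification Threshold for Stiff Neural ODEs

Claude

*Autonomous unpublished manuscript*

## Abstract

A stiff neural ODE can fit trajectories and derivatives exactly and still have the wrong fast eigenvalues. The usual remedy is to observe fast transients. We determine when observations on the slow manifold are enough. For a generic strongly connected system with $n$ slow variables, every exact fit whose equations each read fewer than $n$ variables has the true Jacobian. The learner needs no knowledge of the graph or the kinetics. The threshold is sharp, since $n$ variables per equation permit an exact fit with no stiffness at all. For inexact fits in dimension $d$ with time scale ratio $\varepsilon$, a condition on vertex-disjoint paths gives stable recovery with error amplification $\varepsilon^{-(d-1)}$, and this exponent is optimal. When the graph is known, we give a necessary and sufficient condition for generic recovery of the fast spectrum on every graph. Recovery is possible from samples spaced far more widely than the fast time scale.

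## 1 Introduction

Neural ordinary differential equations fit a vector field
$$u'=f_\theta(u)\tag{1}$$
to observed trajectories. In a stiff system, some perturbations decay on a time scale $\varepsilon$ much shorter than that of the solution. Trajectories settle quickly onto a slow manifold, and most observations are made there. The fast Jacobian eigenvalues describe motion off this manifold. They decide whether a learned model is stable and how it responds to a disturbance.

Chuharski et al. (2027) address representation and sensitivity barriers to learning these rates, and then isolate a further obstacle. The systems $x'=-x$, $y'=(a-1)x-ay$ share the solution $x=y=e^{-t}$ for every $a$, so no training procedure can recover $a$ from it. They suggest collecting data that excite the fast modes. This may be impossible for a species whose lifetime is far below the time resolution of the instrument. Can slow observations ever determine the fast spectrum of a nonparametric model?

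Adding one slow variable shows that they can. The system
$$x_1'=x_2,\qquad x_2'=-x_1,\qquad y'=a(x_1-y)$$
has slow manifold $y=(a^2x_1-ax_2)/(1+a^2)$. The fast variable lags behind $x_1$ by an amount that depends on $x_2$, which its own equation does not read. Projected to the $(x_1,y)$ plane, the slow data fill a strip of width about $1/a$. Any model $y'=g(x_1,y)$ that fits them has $\partial_yg=-a$ on that strip.

We develop this observation for nonlinear networks of any size. The difficulty is that the lags of different fast variables may agree to several orders in $\varepsilon$, and the projected data need not fill an open set. A model with the wrong graph can also imitate one lag by using another.

Our contributions are threefold. We find the exact sparsity threshold for identification when the graph is unknown (Theorem 1). We prove stable recovery with the optimal worst-case power of the stiffness (Theorem 2). Finally, we characterize the graphs whose fast spectrum is generically recoverable when the graph is known (Theorem 3). Section 4 evaluates the criterion on standard benchmarks.

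## 2 Related Work

Work on stiff neural ODEs has concentrated on scaling and optimization. Kim et al. (2021) rescale outputs and stabilize gradients. Fronk & Petzold (2025) show that sensitivities to fast rates decay under A-stable integration, and Chuharski et al. (2027) restore a correction through derivative matching and collocation. Valorani (2026) improves spectral recovery by exciting fast directions, and Manias et al. (2026) obtain fast rates from stationary fluctuations. We assume neither transients nor process noise.

General identifiability theory asks whether the data form a set of uniqueness for the model class. Scholl et al. (2023) and Shumaylov et al. (2025) show that continuous models require dense data, and give criteria for analytic models. Casolo et al. (2025) study failures of identification in sparse linear systems. These results do not quantify the dependence on stiffness. Our threshold is a nonlinear relative of uniqueness for sparse representations (Donoho & Elad, 2003).

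Hendrickx et al. (2019) and Vizuete & Hendrickx (2025) use vertex-disjoint paths to identify externally excited networks, where more paths help. Our systems are autonomous, and the condition has the opposite sense: recovery succeeds when there are *fewer* paths than slow variables.

Several ingredients are classical. Reading a rate from a lag is familiar in parametric kinetics, for example in RNA velocity (Bergen et al., 2020). Lemma 1 is standard gammoid theory (Mason, 1972; Ingleton & Piff, 1973). Lemma 2 combines singular perturbation expansions (Kokotović et al., 1986) with the idea of structural controllability (Lin, 1974). The main new step shows that unread slow variables are as informative as freely chosen inputs, with no loss in powers of $\varepsilon$. To our knowledge, no criterion for nonparametric recovery of fast spectra from slow data was previously available.

## 3 Method

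We describe the systems (3.1) and the models (3.2), and then state the results (3.3).

### 3.1 Slow–fast networks

Let $G$ be a directed graph on $V=\{1,\dots,d\}$ with a loop at every vertex. Let $N_j$ be the set of in-neighbors of $j$. Split $V$ into $n\ge1$ slow vertices $X$ and $m\ge1$ fast vertices $Y$. The data come from
$$u_j'=f_j(u_{N_j})\quad(j\in X),\qquad \varepsilon u_j'=f_j(u_{N_j})\quad(j\in Y),\tag{2}$$
where $f$ is smooth. Write $u=(x,y)$ and $f^\varepsilon=(\varepsilon f_X,f_Y)$, so that $\varepsilon u'=f^\varepsilon(u)$.

Fix $p=(x_*,y_*)$ with $f_Y(p)=0$, and assume that $A=\partial_yf_Y(p)$ has its spectrum in the open left half-plane. Fenichel's theorem (Fenichel, 1979; Jones, 1995) gives a function $h(x,\varepsilon)$ near $(x_*,0)$, of any prescribed finite smoothness, with $h(x_*,0)=y_*$ and $f_Y(x,h(x,0))=0$, whose graphs are locally invariant. We fix one with enough derivatives. For an open ball $\Omega$ centered at $x_*$, the observations lie on
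$$M_\varepsilon(\Omega)=\{(x,h(x,\varepsilon)):x\in\Omega\}.$$

A statement holds for *generic* $f$ if it holds whenever a certain nonzero polynomial in finitely many Taylor coefficients of $f$ at $p$ does not vanish. The polynomial depends only on $G$, $X$ and the smoothness order $r$ below.

For $S\subset V$, let $\rho(S)$ be the largest number of vertex-disjoint directed paths from $X$ to $S$. A single vertex counts as a path. Let $n_j$ be the number of slow vertices with a path to $j$. Then $\rho(S)\le\min(|S|,n)$ and $\rho(N_j)\le n_j$.

### 3.2 Masked parameterization

Each model equation reads a *mask* $S_j\subset V$ containing $j$:
$$\varepsilon u_j'=g_j(u_{S_j}).\tag{3}$$
The factor $\varepsilon$ is only a normalization, and $g$ may depend on $\varepsilon$ arbitrarily. For a production–rate network, $g_j/\varepsilon=P_{\theta,j}(u_{S_j})+R_{\theta,j}(u_{S_j})u_j$. The residuals on the slow data are
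$$\delta_j=\sup_{M_\varepsilon(\Omega)}|g_j-f_j^\varepsilon|,\qquad \delta=\max_j\delta_j.$$

A model is *regular* if $\|g\|_{C^r}\le B$ on a fixed box around $p$, with $B$ independent of $\varepsilon$. This class contains the true field when $B$ is large enough. An estimate holds *locally* if, for each $B$ and each sufficiently small $\Omega$, it holds for all regular models on $M_\varepsilon(\Omega')$ for $0<\varepsilon<\varepsilon_0$. Here $\Omega'$ is a smaller concentric ball. The ball $\Omega'$ and the constants $\varepsilon_0,C$ do not depend on $g$ or $\varepsilon$.

### 3.3 Identification analysis

We begin with exact fits, which need no bound on the model.

**Theorem 1.** *Let $G$ be strongly connected and $f$ generic, and let $\Omega$ and $\varepsilon$ be sufficiently small.*

*(a) If $|S_j|<n$, $g_j$ is $C^1$ and $\delta_j=0$, then $N_j\subset S_j$ and $g_j=f_j^\varepsilon$ on an open neighborhood of $M_\varepsilon(\Omega)$ in $\mathbb R^d$.*

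*(b) There is a regular model with $|S_j|=n$ for all $j$, $\delta=0$ and $\partial g=O(\varepsilon)$.*

Suppose each true equation has fewer than $n$ arguments. Then any exact fit with the same property reveals the graph and the entire Jacobian. Allowing $n$ arguments admits a perfect fit with no fast eigenvalue.

For inexact fits, the deciding quantity is the path number of the mask.

**Theorem 2.** *Let $G$ be strongly connected, $r\ge d$, and $f$ generic.*

*(a) If $\rho(S_j)<n$, then locally*
$$|\nabla g_j-\nabla f_j^\varepsilon|\le C\,\varepsilon^{-(d-1)}(\delta_j+\varepsilon^r).\tag{4}$$

*(b) If $\rho(S_j)=n$, some $g_j$ has $\delta_j=0$ and $\|g_j\|_{C^r}=O(\varepsilon)$. For $j\in Y$, its gradient error stays bounded away from zero.*

*(c) For each $d\ge3$, there are a graph and a mask for which the exponent $d-1$ in (a) cannot be lowered.*

When (4) holds in every row, it also bounds the relative errors of the $m$ fast eigenvalues, which are generically simple. Part (a) permits masks much larger than $n$, for which the projected data have measure zero.

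We next suppose that $G$ and the slow–fast split are known, so $S_j=N_j$. The fast eigenvalues of a system of the form (2) are, to leading order, those of $\varepsilon^{-1}\partial_yf_Y$. Let $E_{\rm spec}$ be the optimal matching distance between the eigenvalues of $\partial_yg_Y$ and $\partial_yf_Y$.

**Theorem 3.** *Let $G$ be any graph, $r\ge d$, $f$ generic, and $S_j=N_j$ for all $j$.*

*(a) If $\rho(N_j)<n_j$ for every $j\in Y$, then locally*
$$E_{\rm spec}\le C\,\varepsilon^{-m}(\delta+\varepsilon^r).$$

*(b) Otherwise, for each $\kappa>0$ there is a regular model with $\delta=O(\varepsilon^r)$ and $\det\partial_yg_Y=\kappa\det\partial_yf_Y+O(\varepsilon)$.*

*(c) For each $m$, there is a graph for which the exponent in (a) cannot be lowered.*

Since $r$ is arbitrary, no polynomial precision suffices in case (b). The criterion takes one maximum flow computation per fast variable. When the other arguments of a fast equation vary independently, the exponent drops to one and the hypotheses become explicit.

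**Proposition 4.** *Let $j\in Y$, $S_j=N_j$, $r=2$ and $b=u_{N_j\setminus\{j\}}$. Assume that $\partial_jf_j(p)\ne0$ and that $b$ is a submersion on $M_0$ at $p$. Assume also that the velocity of $u_j$ under the reduced flow on $M_0$ is nonconstant on every neighborhood of $p$ in the level set of $b$. Then locally*
$$|\nabla g_j-\nabla f_j|\le C(\delta_j/\varepsilon+\varepsilon).$$
*These hypotheses hold generically if $\rho(N_j)=|N_j|-1<n_j$.*

No system admits a smaller power of $1/\varepsilon$, because $g_j=2f_j$ has $\delta_j=O(\varepsilon)$.

Finally, derivative matching on finitely many inexact samples controls $\delta$.

**Corollary 5.** *Let the slow coordinates of points $u^s\in M_\varepsilon(\Omega)$ be $\Delta$-dense in $\Omega$, with $\Delta$ small. Suppose that measured states $\tilde u^s$, estimated slopes $\tilde v^s$ and a regular model satisfy*
$$|\tilde u^s-u^s|\le\eta,\qquad|\varepsilon\tilde v^s-f^\varepsilon(u^s)|\le\eta,\qquad|g(\tilde u^s)-\varepsilon\tilde v^s|\le\eta.$$
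*Then the estimates above hold with $\delta$ and $\delta_j$ replaced by $\eta+\Delta^r$.*

For example, $\eta=\varepsilon^d$ and $\Delta=\varepsilon^{d/r}$ give error $O(\varepsilon)$ in (4) from $O(\varepsilon^{-nd/r})$ samples. For large $r$, the sample count is an arbitrarily small power of the stiffness. An $r$-point difference formula with time step $\Delta\gg\varepsilon$ gives slopes of the required order of accuracy. Full proofs are in Appendix A.

## 4 Benchmark Systems

Table 1 evaluates the graph criterion on systems considered by Chuharski et al. (2027). This section is analytic, and we report no training runs.

*Table 1: The criterion of Theorem 3 for the indicated fast variables.*

| System | Fast variables | $\rho(N_j)$ | $n_j$ | Criterion |
|---|---|---|---|---|
| Planar counterexample | $y$ | 1 | 1 | fails |
| Davis–Skodje | $u_2$ | 1 | 1 | fails |
| ROBER | $u_2$ | 2 | 2 | fails |
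| OREGO | $u_1$ | 1 | 2 | holds |
| POLLU | $u_3,\ u_{16}$ | 3, 1 | at least 4 | holds |

In the first three rows, the fast equation reads every slow variable, so the graph alone cannot remove the ambiguity.

For the Oregonator we can check Proposition 4 directly. Its fast equation is $\varepsilon u_1'=u_2+u_1(1-qu_1-u_2)$ with $0<q<1$, and we hold the slow coefficients fixed. On the positive part of $M_0$,
$$\partial_1f_1=-qu_1-u_2/u_1<0,\qquad\partial_2f_1=1-u_1\ne0.$$
Thus $u_1$ is a function of $u_2$ with nonzero derivative. Its reduced velocity is proportional to $u_3-(1+u_1)u_2$, which varies with $u_3$. A model whose first equation omits $u_3$ therefore recovers the fast rate with relative error $O(\delta/\varepsilon+\varepsilon)$. By the construction in Theorem 2(b), a fully connected model can fit the same data exactly and miss that rate.

## 5 Discussion

Whether slow data determine fast modes depends on what each model equation may read. An equation that can reconstruct the whole slow state can absorb the lag into a small shift of the manifold. An equation that cannot do so must explain the lag with the correct rates. Restricting the inputs of a network can therefore replace excitation of the system.

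**Limitations:** The results are local and concern two time scales with all states observed. The data must sample an open piece of the slow manifold, which generally takes several trajectories. Time resolution is exchanged for measurement precision, and the constants are not explicit. The genericity in Theorems 2 and 3 involves higher derivatives and may fail within a restricted kinetic family. For instance, linear systems have projected data in a hyperplane whenever $|S_j|>n$. We do not claim that an optimizer finds a good fit.

## Appendix A: Analysis of Identification

We first associate a subsystem with inputs to each mask (A.1) and compute its response to arbitrary slow inputs (A.2). We then show that the rest of the network supplies enough different inputs (A.3). Together these give the main estimate (A.4), from which the stability results follow (A.5, A.6). Exact identification has a separate proof (A.7).

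The invariance equation $\varepsilon\,\partial_xh\,f_X(x,h)=f_Y(x,h)$ determines the formal series $\sum_q\varepsilon^qh_q(x)$ of $h$ recursively. All derivatives of $h_q$ at $x_*$ are rational functions of Taylor coefficients of $f$. To bound the generic rank of a matrix of such functions from below, it suffices to give one example where the matrix is defined and has that rank. In examples we take $p=0$.

We always assume that $A$ has simple eigenvalues and nonzero principal minors, which is generic. There are finitely many masks, so we may impose the genericity conditions for all of them at once. Models constructed near $p$ are extended by a fixed cutoff.

### A.1 The subsystem seen by a mask

Let $L$ be the $d\times n$ derivative of $x\mapsto(x,h_0(x))$ at $x_*$, and let $L_S$ be its rows in $S$. For $T\subset V$, put $D(T)=\{i\in Y:N_i\subset T\}$.

**Lemma 1.** *For generic $f$ and every $S$,*
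$$\operatorname{rank}L_S=\rho(S)=\min_{T\supset S}|T\setminus D(T)|.$$

*Proof.* The rows $D(T)$ of $\partial f_Y(p)L=0$ express $L_{D(T)}$ in terms of $L_{T\setminus D(T)}$. Hence the rank is at most the minimum.

By Menger's theorem, some set $Q$ of $\rho(S)$ vertices meets all paths from $X$ to $S$. Let $T$ consist of $Q$ and the vertices with a path to $S$ avoiding $Q$. The latter are fast and have all their in-neighbors in $T$. Hence the minimum is at most $\rho(S)$.

Finally, take $\rho(S)$ disjoint paths, shortened so that only their first vertices are slow. Put $f_i=u_k-u_i$ for each edge $k\to i$ on them, and $f_i=-u_i$ otherwise. Then $L_S$ contains $\rho(S)$ distinct coordinate rows. Hence the generic rank is at least $\rho(S)$. □

Fix $S$, and let $F$ be the set of vertices $k$ for which $L_k$ lies in the row space of $L_S$. By Lemma 1, $F=\{k:\rho(S\cup\{k\})=\rho(S)\}$, so it does not depend on the generic $f$. Split it as
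$$D=D(F),\qquad I=\{a\in X:N_a\subset F\},\qquad W=F\setminus(D\cup I).$$
We call $v=u_W$ the *inputs* and write $c=(x_I,v)$.

Apply Lemma 1 to $F$. A minimizing set $T\supset F$ has $\operatorname{rank}L_T\le\rho(S)$, so $T=F$. Therefore
$$|I|+|W|=\rho(S),\qquad\text{and the rows of }L_{I\cup W}\text{ are independent.}\tag{5}$$
If $W\ne\emptyset$, then $F\ne V$. In that case $\rho(S)<n$, so $n\ge2$ and $|I|\le n-2$. We assume $W\neq\emptyset$ and $r\ge d$ through A.4.

For $k\in F$, consider paths from $W$ to $k$ whose later vertices lie in $D\cup I$. The *depth* $\tau_k$ is the least number of vertices of $I$ on such a path, or $\infty$ if there is none. Inputs have depth zero, finite depths are at most $n-2$, and
$$\tau_k\ge\tau_i\quad(i\in D,\ k\in N_i),\qquad\tau_k\ge\tau_a-1\quad(a\in I,\ k\in N_a).\tag{6}$$
Put $D_*=\{i\in D:\tau_i<\infty\}$ and $\mu=|D_*|\le m$.

### A.2 The response to free inputs

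Treat the derivatives of the inputs as independent variables $w_1,w_2,\dots$, with $w_0=v$. We seek a formal series $H=\sum_q\varepsilon^qH_q(c,w)$ for $u_D$. With $U=(c,H)$, it must satisfy
$$\varepsilon\mathcal DH=f_D(U),\qquad\mathcal D=\sum_{a\in I}f_a(U)\,\partial_{x_a}+\sum_{l\ge0}w_{l+1}\cdot\partial_{w_l}.\tag{7}$$
The implicit function theorem gives $H_0(c)$. The coefficient of $\varepsilon^q$ in (7) then determines $H_q$ from earlier terms, because $\partial_{u_D}f_D$ is invertible.

Give $w_l$ weight $l$. By induction, $H_q$ is a polynomial in $w_1,\dots,w_q$ of weight at most $q$, with coefficients smooth in $c$. If $I=\emptyset$, it is homogeneous of weight $q$.

Let $H^r=\sum_{q<r}\varepsilon^qH_q$ and $w=(w_1,\dots,w_{r-1})$. Let $w^\varepsilon(x)$ collect the actual time derivatives of $v$ on $M_\varepsilon$. Assign *level* $l$ to $w_l$ and level $-\tau_k$ to $c_k$. For $i\in D_*$, define the row vector $K_{il}=\partial_{w_l}H_{i,l+\tau_i}$.

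**Lemma 2.** *(i) On $M_\varepsilon$, $u_D=H^r(c,w^\varepsilon)+O(\varepsilon^r)$.*

*(ii) $H_{i,q}$ involves only variables of level at most $q-\tau_i$.*

*(iii) Generically, both block matrices $(K_{il})_{1\le l\le\mu}$ and $(K_{il})_{2\le l\le\mu+1}$, with rows $i\in D_*$, have rank $\mu$ at $(c(p),w^0(x_*))$. Also $\partial_vH_{i,0}(c(p))\ne0$ whenever $\tau_i=0$.*

*Proof.* (i) Use hats for the formal series in $\varepsilon$ of quantities on $M_\varepsilon$, and put $\hat H=H(\hat c,\hat w)$. Suppose $\hat H=\hat u_D$ modulo $\varepsilon^q$, as is true for $q=1$. The chain rule then gives $\hat H'=(\mathcal DH)(\hat c,\hat w)$ modulo $\varepsilon^q$. Hence
$$f_D(\hat c,\hat H)=\varepsilon\hat H'=\varepsilon\hat u_D'=f_D(\hat c,\hat u_D)\pmod{\varepsilon^{q+1}}.$$
Invertibility of $\partial_{u_D}f_D$ gives $\hat H=\hat u_D$ modulo $\varepsilon^{q+1}$. Induction and Taylor's theorem prove (i).

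(ii) Fix $\tau$ and consider the equations for those $i\in D$ with $\tau_i\ge\tau$. By (6), they involve only vertices of depth at least $\tau$. Their Jacobian in their own unknowns is invertible. This proves the claim for $q=0$.

Assume the claim below order $q$. Apart from the unknowns of order $q$, the coefficient of $\varepsilon^q$ in $f_i(U)$ involves levels at most $q-\tau$. The same holds for $w_{l+1}\cdot\partial_{w_l}H_{i,q-1}$. The remaining terms are
$$[f_a(U)]_{q''}\,\partial_{x_a}H_{i,q'},\qquad q'+q''=q-1,$$
where the bracket extracts a coefficient. Such a term vanishes unless $-\tau_a\le q'-\tau$. By (6), its first factor then involves levels at most $q''-\tau_a+1\le q-\tau$. Solving for the unknowns proves the claim. The argument includes $\tau=\infty$, where only variables of level $-\infty$ occur.

(iii) Choose a forest rooted in $W$ whose paths realize all finite depths, and let $\pi(k)$ be the parent of $k$. On its nonroot vertices put $f_k=u_{\pi(k)}-\alpha_ku_k$. Take $\alpha_k=0$ on $I$ and distinct positive values on $D_*$. Put $f_k=-u_k$ elsewhere. The series $\tilde U_k=\varepsilon^{-\tau_k}U_k$ then satisfy
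$$(\varepsilon\mathcal D+\alpha_k)\tilde U_k=\tilde U_{\pi(k)}.$$

For $i\in D_*$, let $o,k_1,\dots,k_e=i$ be the path from its root $o$. Define $\gamma_e=1$ and $\gamma_s=\gamma_{s+1}/(\alpha_{k_s}-\alpha_i)$ for $s<e$. Telescoping gives $(\varepsilon\mathcal D+\alpha_i)\sum_s\gamma_s\tilde U_{k_s}=\gamma_1v_o$. This operator is injective on formal Laurent series, so
$$\sum_s\gamma_s\tilde U_{k_s}=\gamma_1\sum_{l\ge0}(-\varepsilon)^l\alpha_i^{-l-1}w_{l,o}.$$
For $l\ge1$, differentiate in $w_l$, take the coefficient of $\varepsilon^l$, and sum over the inputs:
$$\sum_{s:\,k_s\in D}\gamma_sK_{k_sl}\mathbf 1=\gamma_1(-1)^l\alpha_i^{-l-1}.$$
The left side arises from $K$ by row and column operations. As $i$ ranges over $D_*$ and $l$ over $\mu$ consecutive values, the right side is a Vandermonde matrix with nonzero row factors. Both ranks are therefore $\mu$. If $\tau_i=0$, then $H_{i,0}=v_o/\prod_s\alpha_{k_s}$, which proves the last assertion. □

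Note that $l+\tau_i\le d-1<r$ for $l\le\mu+1$ and $i\in D_*$. For such $l\ge1$ and $i$, and for $\tau_k<\infty$, part (ii) gives
$$\partial_{w_l}H_i^r=\varepsilon^{l+\tau_i}\bigl(K_{il}+O(\varepsilon)\bigr),\qquad\partial_{c_k}H_i^r=O(\varepsilon^{\tau_i-\tau_k}).\tag{8}$$
For $i\in D\setminus D_*$, these derivatives vanish.

### A.3 Unread slow variables supply the inputs

In the actual system, $w$ is not free. By (5), the set $\Phi=\{x:c(x,h_0(x))=c(p)\}$ is a manifold near $x_*$. It may be only a curve, while $w$ has many components. We show that its image nevertheless determines polynomials in $w$.

**Lemma 3.** *For generic $f$, no nonzero polynomial of degree at most $r^2$ vanishes at $w^0(x)$ for all $x$ in a neighborhood of $x_*$ in $\Phi$.*

*Proof.* We construct one example. Take $f_Y$ linear and satisfying Lemma 1, so that $M_0=\{Lx\}$ and $\Phi=\ker L_F$. Each $a\in X\setminus I$ has an in-neighbor $k(a)\notin F$. The linear form $\xi_a=L_{k(a)}$ is nonzero on $\Phi$, by the definition of $F$. Choose $z\in\Phi$ with $\xi_a(z)\ne0$ for all these $a$.

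Consider polynomial curves $\gamma$ in $\mathbb R^n$ with
$$\gamma(0)=0,\qquad\gamma_I(t)=tz_I,\qquad\xi_a(\gamma'(0))\ne0\quad(a\in X\setminus I).$$
By (5), the columns of $L_W$ in $X\setminus I$ have full row rank. Perturbing $\gamma(t)=tz$ therefore makes the vectors $(L_W\gamma^{(l)}(0))_{1\le l<r}$ fill an open set. Choose curves $\gamma^1,\dots,\gamma^M$ whose vectors determine all polynomials of degree at most $r^2$.

For each $a\in X\setminus I$, the maps $t\mapsto\xi_a(sz+\gamma^s(t))$, $1\le s\le M$, are local diffeomorphisms with distinct values at $t=0$. Hermite interpolation gives a polynomial $\psi_a$ such that
$$\psi_a\bigl(\xi_a(sz+\gamma^s(t))\bigr)=(\gamma_a^s)'(t)+O(t^r)\qquad(1\le s\le M).$$
Put $f_a=\psi_a(u_{k(a)})$ for $a\in X\setminus I$, and let $f_a$ be the constant $z_a$ for $a\in I$. This respects $G$. The reduced solution from $sz\in\Phi$ agrees with $sz+\gamma^s(t)$ through order $r$. Hence $w^0(sz)$ is the chosen vector.

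It follows that the monomials in $w^0$ of degree at most $r^2$ are linearly independent polynomials on $\Phi$. Their Taylor coefficients at $0$, up to some finite order, form a matrix of full rank. For general $f$, parameterize $\Phi$ by a subset of the coordinates $x$ that parameterizes it in this example. The same matrix is then rational in the Taylor coefficients of $f$, so it has full rank generically. □

### A.4 The main estimate

The response $H^r$ stays within $O(\varepsilon)$ of $H_0(c)$. At that scale, every regular model is close to a polynomial. This lets us apply Lemma 3 to nonparametric models.

**Proposition 6.** *Let $f$ be generic, and let $\varphi(u_F)$ be bounded in $C^r$. For $\sigma\ge0$, put $\bar\sigma=\sigma+\varepsilon^r$.*

*(a) If $|\varphi|\le\sigma$ on $M_\varepsilon(\Omega)$, then locally $|\partial_k\varphi|\le C\bar\sigma\,\varepsilon^{-m-\tau_k}$ for every $k\in F$ of finite depth.*

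*(b) If $j\in W$ and $|\varphi-f_j^\varepsilon|\le\sigma$ on $M_\varepsilon(\Omega)$, then $\varepsilon^{m+1}\le C\bar\sigma$ for small $\varepsilon$.*

*Proof.* Put $\theta=0$ in case (a) and $\theta=1$ in case (b). For $w$ in a fixed ball containing all $w^\varepsilon(x)$, define
$$\Psi(c,w)=\varphi(c,H^r(c,w))-\theta\varepsilon w_{1,j}.$$
In case (b), $f_j^\varepsilon=\varepsilon w^\varepsilon_{1,j}$ on $M_\varepsilon$. In both cases, Lemma 2(i) thus gives $|\Psi|\le C\bar\sigma$ at the pairs $(c,w^\varepsilon)$ coming from $M_\varepsilon(\Omega)$.

We first extend this bound to all $w$. Replace $\varphi(c,\cdot)$ by its Taylor polynomial of degree $r-1$ at $H_0(c)$. This turns $\Psi(c,\cdot)$ into a polynomial $\Pi(c,\cdot)$ of degree at most $r^2$. Both $H^r-H_0$ and $\partial_wH^r$ are $O(\varepsilon)$, so
$$|\Psi-\Pi|+|\partial_w\Psi-\partial_w\Pi|\le C\varepsilon^r.$$

By Lemma 3, there are points $x^1,\dots,x^M\in\Phi\cap\Omega$ at which the evaluation matrix of the monomials in $w^0$ is invertible. Let $c$ be near $c(p)$ and $\varepsilon$ small. By (5) and the implicit function theorem, $M_\varepsilon(\Omega)$ has a point with this value of $c$ and with slow coordinate near each $x^s$. The evaluation matrix at these points still has a bounded inverse. All coefficients of $\Pi(c,\cdot)$ are therefore $O(\bar\sigma)$, and
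$$|\Psi|+|\partial_w\Psi|\le C\bar\sigma.\tag{9}$$
The function $\Psi(\cdot,w)$ is bounded in $C^r$. An $r$-point difference formula with step $\varepsilon$ gives, on a smaller neighborhood of $c(p)$,
$$|\partial_c\Psi|\le C(\bar\sigma/\varepsilon+\varepsilon^{r-1})\le C\bar\sigma/\varepsilon.\tag{10}$$

Now take $(c,w)$ from a point of $M_\varepsilon(\Omega')$, and put $\beta_i=\varepsilon^{\tau_i}\partial_i\varphi(c,H^r)$ for $i\in D_*$. By (8) and (9),
$$\varepsilon^l\sum_{i\in D_*}\beta_i\bigl(K_{il}+O(\varepsilon)\bigr)=\theta\varepsilon\mathbf 1_{\{l=1\}}e_j^\top+O(\bar\sigma),\qquad1\le l\le\mu+1.\tag{11}$$
For small $\Omega'$ and $\varepsilon$, the matrices in Lemma 2(iii), perturbed by $O(\varepsilon)$, have bounded right inverses.

In case (a), the equations $1\le l\le\mu$ give $|\beta|\le C\bar\sigma\varepsilon^{-\mu}$. This proves the bound for $k\in D_*$. For $k\in I\cup W$ of finite depth, (8) and (10) give
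$$\partial_k\varphi=\partial_{c_k}\Psi-\sum_{i\in D_*}\partial_i\varphi\,\partial_{c_k}H_i^r=O\bigl(\bar\sigma\varepsilon^{-1}+\bar\sigma\varepsilon^{-\mu-\tau_k}\bigr).$$
Moving from $(c,H^r)$ to the point of $M_\varepsilon$ changes these derivatives by $O(\varepsilon^r)$. Since $\max(1,\mu)\le m$, part (a) follows.

In case (b), the equations $2\le l\le\mu+1$ give $|\beta|\le C\bar\sigma\varepsilon^{-\mu-1}$. The equation $l=1$ then gives $\varepsilon\le C\bar\sigma\varepsilon^{-\mu}$, as required. If $\mu=0$, the sums are empty and both conclusions still follow. □

### A.5 Stable recovery and its obstructions

*Proof of Theorem 2(a).* Take $S=S_j$. Since $\rho(S)<n$, we have $F\ne V$. Strong connectivity implies that $W\ne\emptyset$ and that all depths are finite.

If $N_j\subset F$, then $\varphi=g_j-f_j^\varepsilon$ depends only on $u_F$. Proposition 6(a) proves (4), because $m+\tau_k\le d-2$.

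Otherwise $j\in W$. Apply Proposition 6(b) to $\varphi=g_j$. Since $m+1\le d-1$, the quantity $\varepsilon^{-(d-1)}(\delta_j+\varepsilon^r)$ is bounded below. The left side of (4) is bounded above, so (4) holds. □

*Proof of Theorem 2(b).* Choose $n$ independent rows of $L_{S_j}$. The corresponding coordinates form a chart of $M_\varepsilon$, uniformly for small $\varepsilon$. In this chart the velocity $u_j'$ is bounded in $C^r$. Take $g_j$ to be $\varepsilon$ times this function. For $j\in Y$, the true gradient is nonzero because $A$ is invertible. □

*Proof of Theorem 3(a).* Fix $j\in Y$ and take $S=N_j$, so that $j\in D$. If $W$ were empty, $F$ would contain all ancestors of $j$, which would give $\rho(N_j)\ge n_j$. Hence $W\ne\emptyset$.

We claim that $\tau_j=0$. Otherwise, let $T=\{k\in F:\tau_k>0\}$. By (6), $N_j\subset T$ and $T\cap D\subset D(T)$. Also $T\cap W=\emptyset$. Lemma 1 gives $\rho(N_j)\le|I|$, which contradicts (5).

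Let $k\in N_j$ lie in the same strongly connected component as $j$ of the subgraph on $Y$. A fast vertex of positive depth belongs to $D$, so all its in-neighbors have positive depth. Following a fast path from $j$ to $k$ backward therefore shows that $\tau_k=0$. Proposition 6(a) gives
$$|\partial_kg_j-\partial_kf_j|\le C\varepsilon^{-m}(\delta+\varepsilon^r).$$

Both $\partial_yg_Y$ and $\partial_yf_Y$ are block triangular with respect to these components. We have just bounded the difference of their diagonal blocks. The true eigenvalues are simple, so they are locally Lipschitz in those blocks. This proves the estimate when its right side is small. Boundedness of both matrices covers the remaining case. □

*Proof of Theorem 3(b).* Suppose $\rho(N_j)=n_j$. The ancestors of $j$ form a closed subsystem. Its formal slow manifold depends only on its $n_j$ slow variables $\bar x$. On $M_\varepsilon$, both $u_{N_j}$ and $u_j'$ therefore agree up to $O(\varepsilon^r)$ with smooth functions of $(\bar x,\varepsilon)$. Since $\operatorname{rank}L_{N_j}=n_j$, we can solve for $\bar x$. This gives a smooth $\psi$ with $u_j'=\psi(u_{N_j},\varepsilon)+O(\varepsilon^r)$. Set
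$$g_j=\kappa f_j+(1-\kappa)\varepsilon\psi$$
and keep the other true equations. On $M_\varepsilon$ we have $f_j=\varepsilon u_j'$, so $\delta=O(\varepsilon^r)$. Row $j$ of the fast Jacobian is multiplied by $\kappa$, up to $O(\varepsilon)$. □

*Proof of Proposition 4.* Use $b$ and $\zeta=f_j$ as coordinates on $\mathbb R^{N_j}$, and write $\varphi(b,\zeta)=g_j-f_j$. Choose two points of $M_0(\Omega)$ near $p$ with $b=b(p)$ and different reduced velocities of $u_j$. For $b$ near $b(p)$ and small $\varepsilon$, the submersion hypothesis gives two nearby points of $M_\varepsilon(\Omega)$ with this $b$. At these points $\zeta=\varepsilon s_1$ and $\zeta=\varepsilon s_2$, where $s_1,s_2$ are bounded and uniformly separated. Thus
$$\varphi(b,0)+\varepsilon s_i\,\partial_\zeta\varphi(b,0)=O(\delta_j+\varepsilon^2),\qquad i=1,2.$$
Both $\varphi(b,0)$ and $\varepsilon\partial_\zeta\varphi(b,0)$ obey this bound. A difference quotient with step $\varepsilon$ gives the same bound for $\varepsilon\partial_b\varphi(b,0)$. The estimate follows because $\zeta=O(\varepsilon)$ on $M_\varepsilon$.

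Now let $f$ be generic and $\rho(N_j)=|N_j|-1<n_j$. The row $L_j$ is a combination of the rows in $N_j\setminus\{j\}$, so those rows are independent and $b$ is a submersion. Take $S=N_j$. On $M_0$, $b$ is a function of $c$ with the same rank, so its level set is $\Phi$. There the reduced velocity of $u_j$ is $\partial_vH_{j,0}\,w_1^0$ plus a constant. The proof of Theorem 3(a) gives $W\neq\emptyset$ and $\tau_j=0$. Lemmas 2(iii) and 3, used with $r=d$, show that this velocity is nonconstant. □

*Proof of Corollary 5.* The function $\chi(x)=(g-f^\varepsilon)(x,h(x,\varepsilon))$ is bounded in $C^r$ and is $O(\eta)$ at the samples. For small $\Delta$, each $x\in\Omega$ admits weights on the samples within distance $C\Delta$ that have bounded absolute sum and reproduce the values at $x$ of polynomials of degree below $r$ (Wendland, 2005, Chapter 3). Applying them to the Taylor expansion of $\chi$ at $x$ gives $|\chi(x)|\le C(\eta+\Delta^r)$. □

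### A.6 Optimality of the exponents

*Proof of Theorems 2(c) and 3(c).* Let $X=\{1,2\}$, $N_1=\{1,2\}$, $N_2=V$, and $N_j=S:=\{1\}\cup Y$ for $j\in Y$. This graph is strongly connected, $d=m+2$, and $\rho(S)=1<2$. We have $F=S$, $W=\{1\}$, $I=\emptyset$ and $D=Y$. For $\omega\in\mathbb R^m$, define
$$\Theta(c,\omega)=\Bigl(c,\sum_{q=0}^mH_q(c,\omega)\Bigr).$$
Each $H_q$ is homogeneous of weight $q$. Hence $K_{il}$ depends only on $c$, and the $\omega$-derivative of the second component at $\omega=0$ is $(K_{il})_{1\le l\le m}$. For generic $f$, Lemma 2(iii) makes $\Theta$ a local diffeomorphism.

Homogeneity and Lemma 2(i) give $u_S=\Theta(c,\varepsilon w_1^\varepsilon,\dots,\varepsilon^mw_m^\varepsilon)+O(\varepsilon^{m+1})$ on $M_\varepsilon$. The components $\omega_l$ of $\Theta^{-1}$ thus satisfy
$$\omega_l(u_S)=\varepsilon^lw_l^\varepsilon+O(\varepsilon^{m+1}).$$
They do not depend on $\varepsilon$, and $\partial_y\omega$ is invertible at $p$.

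The model equation $g_1=\omega_1$ has mask $S$ and residual $O(\varepsilon^{d-1})$. Its gradient error is of order one, since $\nabla f_1^\varepsilon=O(\varepsilon)$. This proves Theorem 2(c).

Next choose $j\in Y$ with $\partial_j\omega_m(p)\ne0$, and change only this equation to $g_j=f_j+\omega_m$. The residual is $O(\varepsilon^m)$, while the trace of the fast Jacobian changes by order one. This proves Theorem 3(c). □

### A.7 Exact identification

For Theorem 1(a), we show that the projected data fill an open set. The needed rank comes from linear systems.

**Lemma 4.** *Let $G$ be strongly connected. Consider pairs consisting of a complex matrix supported on $G$ with simple spectrum and an ordering of its eigenvalues. These pairs form a connected complex manifold.*

*Proof.* The pairs cover the complement of a hypersurface in a complex vector space, and that complement is connected. It suffices to show that the monodromy is the full symmetric group. Over the connected set of diagonal matrices with distinct entries $\alpha_k$, label the eigenvalues by vertices.

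Every edge $i\to k$ with $i\neq k$ lies on a simple cycle. Allow nonzero off-diagonal entries only on this cycle, and let $t$ be their product. The eigenvalues on the cycle solve $\prod_a(\lambda-\alpha_a)=t$, and the others stay fixed. Take $\alpha_i$ and $\alpha_k$ very close together, with the remaining entries fixed and distinct. The product has one simple critical point near them. A small loop from $t=0$ around its critical value exchanges exactly the eigenvalues $i$ and $k$. Transpositions along the edges of a connected graph generate the symmetric group. □

*Proof of Theorem 1.* Let $|S_j|<n$. Put $\Lambda(u)=u_{S_j}$ if $N_j\subset S_j$, and $\Lambda(u)=(u_{S_j},f_j(u))$ otherwise. In both cases $\Lambda$ has at most $n$ components. We claim that, generically, it is a submersion on $M_\varepsilon(\Omega)$ for small $\Omega$ and small $\varepsilon>0$.

First take $f(u)=Ju$. For generic $J$, the components of $\Lambda$ are independent linear forms. The eigenvectors of $J$ span $\mathbb C^d$, so $\Lambda$ has full rank on the span of some $n$ of them. Failure of full rank on the first $n$ eigenvectors therefore defines a proper analytic subset of the connected manifold in Lemma 4. On a local sheet, this subset cannot contain a nonempty open set of real matrices.

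The slow manifold of the linear system is the invariant subspace for the $n$ small eigenvalues of $J^\varepsilon=\operatorname{diag}(\varepsilon I_n,I_m)J$. It is analytic in $\varepsilon$ near zero. For fixed small $\varepsilon>0$, the matrices $J^\varepsilon$ fill a real open set as $J$ varies. Replacing $J$ by $J^\varepsilon$ at most rescales one component of $\Lambda$. Hence, for some $J$, a maximal minor of the derivative of $x\mapsto\Lambda(x,h(x,\varepsilon))$ has a nonzero Taylor series in $\varepsilon$.

For general $f$, the coefficients of this minor at $x_*$ are rational in the Taylor coefficients of $f$. Let $\nu$ be the first order at which this rational function is not identically zero. The same formulas apply at every point of $M_0$, so the lower coefficients vanish for all nearby $x$. For generic $f$, the minor is therefore $\varepsilon^\nu(a(x)+O(\varepsilon))$ with $a(x_*)\ne0$. This proves the claim.

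Suppose now that $\delta_j=0$. On $M_\varepsilon(\Omega)$, $f_j$ is then a $C^1$ function of $u_{S_j}$. If $N_j\not\subset S_j$, this contradicts the claim. Hence $N_j\subset S_j$, and $g_j-f_j^\varepsilon$ is a function of $u_{S_j}$ that vanishes on the open set $\Lambda(M_\varepsilon(\Omega))$. This proves (a).

For (b), take a shortest path from $X$ to $j$, starting at $a$, and put $S_j=\{j\}\cup(X\setminus\{a\})$. Then $|S_j|=\rho(S_j)=n$. Apply Theorem 2(b) to every row. □
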